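# THE MAXIMIN LAW: WHAT SPLIT FEDERATED LEARNING LEARNS UNDER DYNAMIC MODEL SPLITTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the clients of a Split Federated Learning (SFL) system cut the model at different depths, each layer can be trained on its own mixture of their data. The updates then need not follow the gradient of any loss, and existing convergence analyses do not say what is learned. We determine the limit for two standard families of deep networks and find that it solves a worst-case problem over the mixtures. Linear convolutional networks of any depth and width converge, on average over rounds, to the *maximin* filter, for arbitrary client data and almost every initialization. Diagonal networks with correlated features and a common input distribution solve a weighted Lasso whose penalties are the cross-layer gradient discrepancies. One side of this law holds for every bias-free ReLU network. The theorems cover the stochastic algorithm with local steps and partial participation. For PyramidSFL, they imply that a perfect warm-up is forgotten and that weight shrinking cannot restore the lost signal. They also imply that, with cohorts of size $m$, a label-flipping fraction of about $1/\sqrt m$ can drive a ReLU classifier to uniform predictions.

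## 1 INTRODUCTION

SFL lets a device train the first layers of a network while a server trains the rest (Thapa et al., 2022). In its stacked-activation form, the server keeps one model and updates it on the activations of all participants together (Liao et al., 2024). PyramidSFL (Anonymous, 2027) also lets each client choose the cut that minimizes its latency. Its authors report that this *dynamic splitting* costs accuracy, and they attribute the loss to layers being trained on different mixtures of clients. They respond with a warm-up phase and layer-wise weight shrinking. Their convergence theorem assumes a common cut, so it covers neither the problem nor the remedies.

If all layers reweight the clients in the same way, training minimizes a reweighted loss (Wang et al., 2020). If the weights vary by layer, the layers play a nonconvex game. This leaves a basic question: *What does a deep network learn when each of its layers is trained on a different distribution?*

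One might expect an average in which a single skewed layer matters little. A scalar network $h=W_1\cdots W_K$ suggests otherwise. If layer $k$ descends $\frac12(h-\theta_k)^2$, then

$$\frac{d}{dt}W_k^2=2h(\theta_k-h),\qquad \dot h=\sum_k\frac{h^2}{W_k^2}(\theta_k-h).$$

A layer that finds the output too large loses norm, and a layer of small norm has a large influence on the output. Control therefore passes to the most conservative layer. We turn this mechanism into global convergence theorems. Our contributions are the following.

- We prove that deep linear convolutional networks learn the maximin filter of the layer mixtures (Theorem 2.2). Heterogeneity may be arbitrarily large, and the limit does not depend on how many layers use each mixture.
- We prove last-iterate convergence to an explicit weighted Lasso for deep diagonal networks with correlated features, under square loss or cross-entropy (Theorem 2.3).
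- We show that, in the long run, bias-free ReLU networks are at most as confident as the least informative combination of the mixtures allows (Theorem 2.4). We then derive consequences for warm-up, shrinking and step normalization (Section 3).

## 2 THE MAXIMIN LAW

There are $M\ge2$ clients and a model with weights $W=(W_1,\dots,W_K)$, where $K\ge2$. We write $\mathfrak L_{\mathcal D}$ for the expected loss under a distribution $\mathcal D$.

**Data Heterogeneity.** Client $j$ holds a finitely supported distribution $\mathcal D_j$ of pairs $(x,y)$. These distributions are arbitrary unless stated otherwise.

**System Heterogeneity.** Client $j$ has a fixed cut $L_j<K$. It trains the layers $k\le L_j$ and offloads the others. Let $M_k$ be the number of clients that offload layer $k$.

**Problem Formulation.** The intended objective is $\mathfrak L=\mathfrak L_{\mathcal P}$, where $\mathcal P=\frac1M\sum_j\mathcal D_j$. We seek the predictor that training actually approaches.

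### 2.1 STACKED-ACTIVATION SFL WITH DYNAMIC SPLITTING

Round $n$ draws a uniform cohort of $m$ clients, of which $m_k$ offload layer $k$. All copies of the layers start from $W^n$. A client's *composite model* consists of its own layers followed by the server's.

In each of $T$ local steps, every cohort member $j$ draws a fresh mini-batch. Let $\mathbf g_{kj}$ be the resulting gradient for layer $k$ at its composite model. The copies of that layer move by

$$-\eta_n\,a(m_k)\sum_{j:\,L_j<k}\mathbf g_{kj}\quad\text{on the server},\qquad-\eta_n\,b\,\mathbf g_{kj}\quad\text{on a client with }L_j\ge k,\tag{1}$$

where $a(\cdot)$ and $b$ are positive normalizations. The next model $W^{n+1}$ is the average of the $m$ composite models.

**Layer Mixtures.** In this average, a cohort member's gradient for layer $k$ has weight $\hat\pi_{kj}=m_ka(m_k)/m$ if it offloads the layer, and $\hat\pi_{kj}=b/m$ otherwise. Set $\hat\pi_{kj}=0$ outside the cohort, and let $\pi_{kj}=\mathbb E\hat\pi_{kj}$. Layer $k$ is thus trained on

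$$\mathcal P_k=\frac{\sum_j\pi_{kj}\mathcal D_j}{\sum_j\pi_{kj}}\ \propto\ r_k\sum_{j:\,L_j<k}\mathcal D_j+\sum_{j:\,L_j\ge k}\mathcal D_j\tag{2}$$

for some ratio $r_k>0$. Its objective is $F_k=\mathfrak L_{\mathcal P_k}$, and its speed is $\nu_k=T\sum_j\pi_{kj}$. The top layer always has $\mathcal P_K=\mathcal P$.

We read PyramidSFL, from its Appendix D.1 and Equations 12–13, as the case $a=b=1/m$. This gives

$$r_k=1+\frac{(m-1)(M_k-1)}{M-1}.\tag{3}$$

The theorems hold for all positive $a$ and $b$.

**Weight Shrinking.** By *shrinking* we mean multiplying any copy of a layer by a factor in $[0,1]$ after a step. The displacement must be at most $\eta_n$ times a fixed polynomial in the current weight norms. Decoupled weight decay and Equation 7 of PyramidSFL are examples. Shrinking is off unless a statement allows it.

**Assumption 2.1** (Step sizes)**.** *We have $\eta_n=\eta(n+1)^{-\gamma}$ with $0<\eta\le1$ and $\gamma\in(\gamma_0,1]$. The constant $\gamma_0<1$ is given in Lemma A.2 and depends only on the depth and the shrinking rule.*

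This assumption is in force throughout. Put $t_N=\sum_{n<N}\eta_n$, which tends to infinity, and $\operatorname{avg}_NX^n=t_N^{-1}\sum_{n<N}\eta_nX^n$. *With high probability* means with probability tending to one as $\eta\to0$. Constants $C$ may depend on the problem and on $W^0$, but not on $\eta$ or the round.

### 2.2 DEEP LINEAR CONVOLUTIONAL NETWORKS

Let $x$ and $y$ be real signals on a finite periodic grid. Each layer is a circular convolution with full-size filters. The input and output have one channel, and the hidden layers have any numbers of channels. The loss is $\frac12\|f(x)-y\|^2$.

At frequency $\omega$, the network's response is the scalar $h(\omega)=\hat W_K(\omega)\cdots\hat W_1(\omega)$. Assume that every frequency has positive input power under $\mathcal P$. The input power and optimal response for mixture $k$ are

$$s_k(\omega)=\mathbb E_{\mathcal P_k}|\hat x(\omega)|^2,\qquad\theta_k(\omega)=\mathbb E_{\mathcal P_k}\big[\hat y(\omega)\overline{\hat x(\omega)}\big]/s_k(\omega).$$

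Equip $\mathbb C$ with the inner product $\langle u,u'\rangle=\operatorname{Re}(\bar uu')$. The *maximin filter* is

$$\theta^*(\omega)=\text{the point of smallest modulus in }\operatorname{conv}\{\theta_1(\omega),\dots,\theta_K(\omega)\}.\tag{4}$$

It maximizes $\min_k(|\theta_k|^2-|\theta_k-h|^2)$ over $h$. This is the worst improvement over the zero filter, per unit of input power (Meinshausen & Bühlmann, 2015).

**Theorem 2.2** (Convergence to the maximin filter)**.** *For Lebesgue-almost every $W^0$, the following hold at every frequency with high probability.*

*(a) We have $\sum_n\eta_n|h^n-\theta^*|^2<\infty$. In particular, $\operatorname{avg}_N|h^n-\theta^*|^2=O(1/t_N)$.*

*(b) For every layer, $\|\hat W_k^N\|_F^2/t_N\to2\nu_ks_k\langle\theta^*,\theta_k-\theta^*\rangle$.*

*Both parts also hold for every $W^0$ with $\langle\theta^*,h^0\rangle>0$ at all frequencies where $\theta^*\ne0$. For every $W^0$ and any shrinking, the following holds with high probability.*

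*(c) At every frequency and for all $N\ge1$, $\operatorname{avg}_N|h^n|^2\le|\theta^*|^2+C/t_N$.*

The proof is in Appendix A.3. If the responses $\theta_k$ are real and positive, the network learns the smallest one. If they have both signs, it learns zero. A single layer can cause either outcome, however many other layers are trained on $\mathcal P$.

### 2.3 DEEP DIAGONAL NETWORKS

Frequencies decouple in the mean dynamics of Theorem 2.2. We next allow features to interact. Given arbitrary, possibly vector-valued features $\phi_1,\dots,\phi_d$, let

$$f(x)=\sum_i\beta_i\phi_i(x),\qquad\beta_i=\prod_kW_{ki}^{d_k},$$

with integers $d_k\ge2$. As in Woodworth et al. (2020), a power represents a block of layers with equal weights. Signed coefficients are obtained by including both $\phi_i$ and $-\phi_i$.

The loss is $\Phi(f)-\langle f,y\rangle+c(y)\ge0$, where $\Phi$ is convex and $C^2$ with bounded Hessian. This includes square loss and cross-entropy. We regard $F_k$ and $\mathfrak L$ as functions of $\beta$. The *worst-layer gradient* is

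$$\Gamma_i(\beta)=\max_k\partial_iF_k(\beta).$$

**Theorem 2.3** (Convergence to the worst-layer solution)**.** *Start from any positive weights.*

*(a) Suppose the clients share an input marginal, with arbitrary label conditionals. Then $\rho_i=\max_k\partial_i(F_k-\mathfrak L)$ is a nonnegative constant. Assume that*

$$R(\beta)=\mathfrak L(\beta)+\sum_i\rho_i\beta_i\tag{5}$$

*attains its minimum $R^*$ over $\beta\ge0$. With high probability,*

$$R(\beta^n)\to R^*\qquad\text{and}\qquad\operatorname{avg}_NR(\beta^n)\le R^*+C/t_N\quad\text{for all }N\ge1.$$

*(b) Let the $\mathcal D_j$ be arbitrary, and let $\mathfrak L$ be strongly convex with minimizer $\beta^\circ$ over $\beta\ge0$. Suppose that, for each $i$, all layers attaining $\Gamma_i(\beta^\circ)$ have the same mixture. Give client $j$ the distribution $(1-\varepsilon)\mathcal P+\varepsilon\mathcal D_j$. For all sufficiently small $\varepsilon>0$, this problem has a point $\beta^*$ with*

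$$\min\{\beta_i^*,\Gamma_i(\beta^*)\}=0\quad\text{for all }i\tag{6}$$

*such that $\sum_n\eta_n\|\beta^n-\beta^*\|^2\le C$ with high probability.*

The proof is in Appendix A.4. Equation 5 is a weighted Lasso, in which each feature is charged its largest gradient discrepancy across layers. Equivalently, an adversary selects the least favorable layer for each feature. Equation 6 is the optimality condition of this problem. Part (b) extends it to weak heterogeneity of any kind, including label skew.

### 2.4 RELU NETWORKS

Let $f$ be a feedforward, bias-free ReLU network of any depth and width, trained with cross-entropy. Let $p^n(x)$ be its softmax output, and let $\operatorname{Ent}$ denote entropy.

**Theorem 2.4** (One-sided maximin law)**.** *For every $W^0$ and any shrinking, the following holds with high probability. For all $N\ge1$ and all $\mathcal Q\in\operatorname{conv}\{\mathcal P_1,\dots,\mathcal P_K\}$,*

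$$\operatorname{avg}_N\mathbb E_{\mathcal Q}\operatorname{Ent}(p^n(x))\ \ge\ \operatorname{Ent}_{\mathcal Q}(y\mid x)+\operatorname{avg}_N\mathbb E_{\mathcal Q}\operatorname{KL}\big(\mathcal Q(\cdot\mid x)\,\|\,p^n(x)\big)-\frac C{t_N}.\tag{7}$$

*If some such $\mathcal Q$ has uniform labels given the input, then $\sum_n\eta_n\mathbb E_{\mathcal Q}\operatorname{KL}(\mathrm{uniform}\,\|\,p^n(x))\le C$.*

The proof is in Appendix A.5. The largest conditional entropy in the convex hull is the minimax log loss over the mixtures (Grünwald & Dawid, 2004). The network's average uncertainty is therefore asymptotically at least this minimax value. When that value equals the loss of uniform guessing, the theorem identifies the limit exactly.

## 3 IMPLICATIONS FOR PYRAMIDSFL

**Warm-up.** In Theorem 2.2, a global minimizer has response $\theta_K$, and $\langle\theta^*,\theta_K\rangle\ge|\theta^*|^2$. It is therefore an admissible initialization. Even after a warm-up that reaches the global optimum, dynamic splitting moves the network to $\theta^*$.

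**Weight Shrinking.** Theorem 2.2(b) shows that weights can diverge while the predictor converges. This is a possible reason why shrinking helps in practice. Part (c) shows that no shrinking rule can sustain a gain above $|\theta^*|$. In particular, an erased frequency stays erased.

**Step Normalization.** The bias is removed by equalizing the client weights within each layer.

**Corollary 3.1** (Consistency)**.** *The limit in Theorem 2.2 minimizes $\mathfrak L$ for all client data if and only if $r_k=1$ whenever $0<M_k<M$.*

The choice $a(m_k)=1/m_k$ and $b=1$, used by Zhao et al. (2026), meets this condition without changing any cut. By Equation 3, the choice $a=b=1/m$ violates it as soon as $m\ge2$ and $2\le M_k<M$ for some layer.

**Small Groups.** A group that carries half the weight of one layer can erase the whole classifier.

**Corollary 3.2** (Collapse)**.** *Take $a=b=1/m$ and any binary classification distribution $\mathcal D$. Suppose $M'\le M/2$ clients hold $\mathcal D$ with flipped labels and cut strictly earlier than the others, who hold $\mathcal D$. Assume*

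$$M'\Big(2+\frac{(m-1)(M'-1)}{M-1}\Big)\ge M,\tag{8}$$

*which holds whenever $M'\ge1+M/\sqrt m$. Then, for every network in Theorem 2.4, every initialization and any shrinking, $\operatorname{avg}_N\mathbb E_{\mathcal D}\operatorname{KL}(\mathrm{uniform}\,\|\,p^n(x))\le C/t_N$ with high probability.*

For $M=100$ and $m=20$, nineteen clients suffice. Under a common cut, flipping any minority leaves the Bayes classifier of the training distribution unchanged.

**Limitations.** For ReLU networks we prove only an inequality, except in the case of collapse. We do not treat biases, normalization layers, momentum or constant step sizes. The limits are long-run statements, and we do not claim that they account quantitatively for the ResNet experiments of PyramidSFL.

## 4 RELATED WORK

**Split Federated Learning.** Han et al. (2024) analyze SFL with a common cut, and Dachille et al. (2024) study the choice of that cut. Zhao et al. (2026) prove stationarity bounds for client-specific, changing cuts, using a rule under which every layer follows the global mixture. For static partial-layer training, Dabaja & El-Azouzi (2026) assume that masked gradients remain aligned with the direction to a minimizer. Our results identify the limit when layers follow conflicting objectives.

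**Worst-case Learning.** Meinshausen & Bühlmann (2015) introduced maximin effects and their convex-hull description. Mohri et al. (2019) optimize a worst-case federated objective explicitly, Xu et al. (2010) relate feature-wise robustness to the Lasso, and Parascandolo et al. (2021) mask gradients whose signs disagree across environments.

The closest earlier result is that of Ahuja et al. (2021). In their main setting, two environments control additive, box-constrained linear predictors, and the features on which they disagree are uncorrelated. The equilibrium keeps the coefficient of smaller magnitude, or zero when the signs differ. This is the real, two-mixture case of Equation 4. Here the rule arises from depth without constraints, and it extends to any number of mixtures, complex responses and correlated features.

**Implicit Bias.** Our norm identities use the computation behind the balancedness theorem of Du et al. (2018). The Fourier description of linear convolutional networks follows Gunasekar et al. (2018). Pillaud-Vivien et al. (2022) obtain a Lasso from label noise, and Xu et al. (2024) obtain invariant features from large steps on alternating environments. The effect here comes from the mean update and persists as the step size vanishes.

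## 5 CONCLUSION

In deep linear convolutional and diagonal networks, training the layers on different mixtures leads to a worst-case solution, which we identified exactly. ReLU networks obey the corresponding bound on confidence. The resulting bias survives warm-up and shrinking, and equal client weights within each layer remove it. The exact limit for general ReLU networks remains open.

## AI USE STATEMENT

This paper was written by an AI model. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

Section 2 states the assumptions, and Appendix A contains all proofs. No experiments were run.

## A CONVERGENCE ANALYSIS

We first show that differential inequalities for the mean dynamics transfer to the stochastic algorithm. This adapts the ODE method (Kushner & Yin, 2003) to weights that may diverge. We then establish the required inequalities for each architecture.

### A.1 SETUP AND UPDATE RULES

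The *mean flow* is $\dot W=v(W)$, where $v_k=-\nu_k\nabla_{W_k}F_k$. For a function $Y$ of the weights, write $\dot Y=\langle\nabla Y,v\rangle$ and $Y^n=Y(W^n)$.

Define the size $\mathcal S=1+\|W\|^2+H$. Here $H=0$ except for diagonal networks, where $H\ge0$ is given in Equation 15. A *polynomial bound* is a function $\Lambda=C\mathcal S^q$.

We say that $Y$ *has drift at most* $D$ if there is a polynomial bound $\Lambda$ such that, whenever $\eta_n\Lambda^n\le1$,

$$Y^{n+1}-Y^n\le\eta_n(D^n+\xi_n)+\eta_n^2\Lambda^n,\qquad\mathbb E[\xi_n\mid\text{past}]=0,\qquad|\xi_n|\le\Lambda^n.\tag{9}$$

Enlarging $\Lambda$ preserves this property. We always take one $\Lambda$ large enough for the finitely many functions in use.

### A.2 AUXILIARY BOUNDS

**Lemma A.1** (One round)**.** *A function $Y$ has drift at most $\dot Y$ in each of the following cases.*

*(i) The network is linear convolutional, there is no shrinking, and $Y$ is a polynomial.*

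*(ii) The network is diagonal with positive weights, and there is no shrinking. In the coordinates $\log W_{ki}$, the first two derivatives of $Y$ have a polynomial bound and $\|\nabla\mathcal S\|\le C\mathcal S$. In this case the weights also remain positive in the round.*

*(iii) The network is linear convolutional or ReLU, shrinking is allowed, and $Y=\|\Pi W_k\|^2$. Here $\Pi$ is the identity or, in the linear case, the orthogonal projection onto a frequency pair $\pm\omega$.*

*Proof.* Mini-batch gradients grow at most polynomially in the weights. By induction over the $T$ steps, there is a polynomial bound $\Lambda_0$ with the following property: if $\eta_n\Lambda_0^n\le1$, all composite models stay within $\eta_n\Lambda_0^n$ of $W^n$.

(i) By Equation 1,

$$W_k^{n+1}=W_k^n-\eta_n\sum_j\hat\pi_{kj}\sum_{\tau<T}\mathbf g_{kj}^\tau.$$

Evaluate each gradient at $W^n$ instead, keeping its mini-batch. Gradients have polynomially bounded local Lipschitz constants, so this changes $W^{n+1}$ by at most $\eta_n^2$ times a polynomial bound. The resulting increment has conditional mean $\eta_nv(W^n)$. Taylor's theorem gives Equation 9.

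(ii) The derivative of a mini-batch loss $\ell$ with respect to $W_{ki}$ is $W_{ki}\cdot d_k(\beta_i/W_{ki}^2)\partial_i\ell$. Since $d_k\ge2$, the factor $\beta_i/W_{ki}^2$ is a monomial. Each step therefore multiplies a weight by $1-\eta_n\zeta$, where $\zeta$ and its local Lipschitz constant have polynomial bounds.

The argument of (i) now applies to the ratios $W_{ki}^{n+1}/W_{ki}^n$. For large $\Lambda$, these ratios lie in $[1/2,2]$. The increment of $\log W_{ki}$ is then $\eta_n$ times a polynomially bounded variable of mean $v_{ki}/W_{ki}$, plus a remainder of at most $\eta_n^2$ times a polynomial bound. Along this increment $\mathcal S$ changes by at most a constant factor. Taylor's theorem in logarithmic coordinates gives Equation 9.

(iii) For a copy $w$ of layer $k$, an update direction $\mathbf g$ and $\psi\in[0,1]$,

$$\|\Pi\psi(w-\eta_n\mathbf g)\|^2\le\|\Pi w\|^2-2\eta_n\langle\Pi w,\mathbf g\rangle+\eta_n^2\|\mathbf g\|^2.$$

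In the linear case, each term $\langle\Pi w,\mathbf g_{kj}\rangle$ is a polynomial in client $j$'s composite model. In the ReLU case, backpropagation and $\operatorname{ReLU}(z)=z\operatorname{ReLU}'(z)$ show that it is the batch mean of

$$\langle f,p-e_y\rangle=-\log p_y-\operatorname{Ent}(p).\tag{10}$$

In both cases the term has a polynomially bounded local Lipschitz constant, so it can be evaluated at $W^n$ as in (i). Sum over the steps, and use the convexity of $Y$ when averaging the copies. □

**Lemma A.2** (Removing the noise)**.** *Suppose $\mathcal S$ has drift at most a constant $C_0\ge0$, and finitely many functions $Y$ have drifts at most $D_Y$, all with $\Lambda=C\mathcal S^q$. Let $\gamma_0=(2q+5)/(2q+6)$. Fix $\kappa\in(0,1]$ and put $\delta_n=\kappa(1+t_n)^{-2}$. With high probability, for all $n$,*

$$\mathcal S^n\le\mathcal S^0+1+C_0t_n,\qquad\eta_n\Lambda^n\le1,$$

*and each $Y$ has a sequence $\tilde Y^n$ with*

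$$|\tilde Y^n-Y^n|\le\delta_n,\qquad\tilde Y^{n+1}\le\tilde Y^n+\eta_nD_Y^n.\tag{11}$$

*Proof.* Since $\gamma>\gamma_0$, we have $\sum_n\eta_n^2(1+t_n)^{2q+4}=O(\eta^2)$. Let $\sigma$ be the first round at which the bound on $\mathcal S^n$ fails. For $n<\sigma$ we have $\Lambda^n\le C(1+t_n)^q$, so $\eta_n\Lambda^n\le1$ when $\eta$ is small.

For each function, including $\mathcal S$, set

$$e_n=(\eta_n\xi_n+\eta_n^2\Lambda^n)\mathbf 1\{n<\sigma\}.$$

The partial sums of $(1+t_n)^2e_n$ consist of a martingale of total variance $O(\eta^2)$ and a term bounded by $O(\eta^2)$. By Doob's inequality, with high probability all of them have absolute value at most $\kappa/2$. Abel summation then gives $|\sum_{n\le l<N}e_l|\le\delta_n$ for all $N>n$.

If $\sigma$ were finite, summing Equation 9 for $\mathcal S$ would give $\mathcal S^\sigma\le\mathcal S^0+C_0t_\sigma+\kappa$, a contradiction. Hence $\sigma=\infty$, and $\tilde Y^n=Y^n+\sum_{l\ge n}e_l$ satisfies Equation 11. □

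When Lemma A.1 applies to both $Y$ and $-Y$, we obtain

$$\Big|Y^N-Y^0-\sum_{n<N}\eta_n\dot Y^n\Big|\le2\kappa\quad\text{for all }N.\tag{12}$$

Also, $\sum_n\eta_n\delta_n<\infty$, by comparison with $\int_0^\infty(1+t)^{-2}dt$.

### A.3 PROOF OF THEOREM 2.2

The mean flow decouples over frequency pairs. At a fixed frequency it is

$$\frac d{dt}\hat W_k=\nu_ks_k(\theta_k-h)\,\overline{\partial h/\partial\hat W_k}.$$

The matrices are real if $\omega=-\omega$ and complex otherwise. Define

$$z_k=\frac{\|\hat W_k\|_F^2}{\nu_ks_k},\qquad g_k=\nu_ks_k\Big\|\frac{\partial h}{\partial\hat W_k}\Big\|_F^2,\qquad g=\sum_kg_k.$$

Because $h$ is linear in each layer, the chain rule and the Cauchy–Schwarz inequality give

$$\dot z_k=2\langle h,\theta_k-h\rangle,\qquad\dot h=\sum_kg_k(\theta_k-h),\qquad g_kz_k\ge|h|^2.\tag{13}$$

In particular, $\dot z_k\le|\theta_k|^2/2$. Thus the flow exists for all $t\ge0$, and Lemma A.2 applies.

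Write $\theta^*=\sum_k\alpha_k\theta_k$ as a convex combination, and set

$$V=\sum_k\alpha_kz_k,\qquad u=\langle\theta^*,\theta^*-h\rangle.$$

Minimality of $|\theta^*|$ gives $\langle\theta^*,\theta_k\rangle\ge|\theta^*|^2$ for every $k$. Equation 13 therefore implies

$$\dot V=2u-2|h-\theta^*|^2,\qquad\dot u\le-gu,\qquad gV\ge|h|^2.\tag{14}$$

We first exclude trajectories that stall at zero. The argument tracks volume, in the spirit of Rantzer (2001), and does not require strict saddles.

**Lemma A.3** (Escape from zero)**.** *If $\theta^*\ne0$, then from almost every initialization the mean flow reaches the set $\{\langle\theta^*,h\rangle>0\}$.*

*Proof.* Consider a trajectory that never reaches this set, so that $u\ge|\theta^*|^2$ throughout. Integrating $\dot u\le-gu$ gives

$$|\theta^*|^2G(t)\le-\langle\theta^*,h(t)\rangle,\qquad\text{where }G(t)=\int_t^\infty g.$$

Since $\dot V=2\langle\theta^*,h\rangle-2|h|^2$ and $V\ge0$, both $\int_0^\infty G$ and $\int_0^\infty|h|^2$ are finite.

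By Equation 13, $|h|$ cannot increase while it exceeds $\max_k|\theta_k|$. Hence $h$ is bounded and $|\dot h|\le Cg$. It follows that $h$ converges, necessarily to zero, and that $|h(t)|\le CG(t)$. Thus $\int_0^\infty|h|<\infty$. Since $|\dot z_k|\le C|h|$, the trajectory is bounded.

Let $E_l$ be the set of such initializations whose trajectory has norm at most $l$ and satisfies $G(0)\le l$. It suffices to show that $E_l$ is null for every integer $l$.

The divergence of the vector field is $-g$ in the real case and $-2g$ in the complex case. By Liouville's formula, the flow map has Jacobian determinant at least $e^{-2l}$ on $E_l$ at all times. Therefore

$$\operatorname{vol}\{\hat W^0\in E_l:|h(t)|\le\epsilon\}\le e^{2l}\operatorname{vol}\{\hat W:\|\hat W\|\le l,\ |h|\le\epsilon\}.$$

As $t\to\infty$, the left side tends to $\operatorname{vol}(E_l)$. As $\epsilon\to0$, the right side tends to zero, because $h$ is a nonzero polynomial. □

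**Part (a).** Work on the event of Lemma A.2. If $\theta^*=0$, then $u=0$, and summing Equation 11 for $V$ proves the claim.

Otherwise, choose a time $t^\circ$ at which the flow has $\langle\theta^*,h\rangle>0$. It exists for almost every $W^0$ by Lemma A.3, and the explicit condition in the theorem gives $t^\circ=0$. Up to time $t^\circ+1$, the flow and the iterates are bounded uniformly in $\eta$ and $\kappa$. Equation 12 for the coordinates and the discrete Grönwall inequality give

$$\|W^n-W(t_n)\|\le C(\kappa+\eta)\qquad\text{for }t_n\le t^\circ+1.$$

Thus, for small $\kappa$ and $\eta$, some round $n_0$ has $\langle\theta^*,h^{n_0}\rangle\ge c$, where $c\in(0,|\theta^*|^2]$ is independent of $\kappa$ and $\eta$. Take $\kappa\le c/4$.

Put $Z_n=(\tilde u^n-\delta_n)_+$, so that $Z_n\le(u^n)_+$ and $u^n\le Z_n+2\delta_n$. Taking $\Lambda\ge g$ ensures $\eta_ng^n\le1$. Equations 11 and 14 give

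$$Z_{n+1}+\delta_{n+1}\le Z_n+\delta_n-\eta_ng^nZ_n.$$

Hence $\sum_n\eta_ng^nZ_n<\infty$. Moreover, for $n\ge n_0$,

$$u^n\le Z_{n_0}+2\kappa\le|\theta^*|^2-c/2,$$

so $|h^n|\ge c'$, where $c'=c/(2|\theta^*|)$.

Let $X_n=\tilde V^n+1\ge V^n$. For $n\ge n_0$, Equation 14 gives $g^nX_n\ge c'^2$, and therefore

$$X_{n+1}\le X_n\Big(1+\frac{2\eta_ng^nZ_n}{c'^2}\Big)+4\eta_n\delta_n-2\eta_n|h^n-\theta^*|^2.$$

Both $\eta_ng^nZ_n$ and $\eta_n\delta_n$ are summable, so $X_n$ is bounded. Summing the inequality proves (a).

**Part (b).** Apply Equation 12 to $z_k$ and divide by $t_N$. By (a) and the Cauchy–Schwarz inequality, the average of $\langle h^n,\theta_k-h^n\rangle$ tends to $\langle\theta^*,\theta_k-\theta^*\rangle$.

**Part (c).** By Lemma A.1(iii), the drift bounds for $\mathcal S$ and $V$ remain valid under shrinking. We have

$$\dot V=|\theta^*|^2-|h|^2-|h-\theta^*|^2.$$

Sum Equation 11 for $V$ and use $V\ge0$. □

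### A.4 PROOF OF THEOREM 2.3

Put $z_{ki}=W_{ki}^2/(2\nu_kd_k)$, so that $\dot z_{ki}=-\beta_i\partial_iF_k$. Then $\beta_i=B(z_{\cdot i})$, where $B(z)=\prod_k(2\nu_kd_kz_k)^{d_k/2}$. Define the barrier

$$I(z)=\int_0^\infty\frac{d\zeta}{B(z+\zeta\mathbf 1)}.$$

The integral converges because $\sum_kd_k/2\ge2$. Since $B$ increases in every coordinate, $\partial_kI\le0$. Differentiating along $\mathbf 1$ gives $\sum_k\partial_kI=-1/B$. The numbers $-B\partial_kI$ are therefore convex weights, and

$$\frac d{dt}I(z_{\cdot i})=\sum_k(-B\partial_kI)\,\partial_iF_k\le\Gamma_i.$$

For any $\beta^*\ge0$ and any choice of layers $k(i)$, it follows that

$$H=\sum_i\big(z_{k(i),i}+\beta_i^*I(z_{\cdot i})\big)\quad\text{satisfies}\quad\dot H\le-\sum_i\big(\beta_i\partial_iF_{k(i)}-\beta_i^*\Gamma_i\big).\tag{15}$$

The first two derivatives of $\log(z_{ki}+\zeta)$ with respect to $\log W_{ki}$ are bounded uniformly in $\zeta\ge0$. Hence the first two derivatives of $H$ in these coordinates are at most $CH$, and Lemma A.1(ii) applies to $H$ and $\mathcal S$.

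Convexity and $F_k\ge0$ give $\sum_i\dot z_{ki}=-\langle\beta,\nabla F_k\rangle\le F_k(0)$. Thus Lemma A.2 applies whenever $\dot H\le0$ everywhere. We use it with $\kappa=1$.

**Part (a): rate.** With a common input marginal, each $F_k-\mathfrak L$ is affine, and $F_K=\mathfrak L$. Thus $\rho_i$ is a nonnegative constant. Let $k(i)$ attain it, and let $\beta^*$ minimize $R$. Then $\partial_iF_{k(i)}=\Gamma_i=\partial_iR$, so

$$\dot H\le-\langle\beta-\beta^*,\nabla R\rangle\le-(R-R^*).$$

Equation 11 yields

$$H^N+\sum_{n<N}\eta_n(R^n-R^*)\le H^0+2.\tag{16}$$

**Part (a): last iterate.** The gaps $\Delta_{ki}=\partial_iR-\partial_iF_k$ are nonnegative constants. With $g_{ki}=d_k\beta_i^2/(2z_{ki})$, we have $\dot\beta_i=\sum_kg_{ki}(\Delta_{ki}-\partial_iR)$. Completing the square gives

$$\dot R\le\sum_iQ_i,\qquad Q_i=\frac{(\sum_kg_{ki}\Delta_{ki})^2}{4\sum_kg_{ki}}.$$

Fix $i$ with some $\Delta_{ki}>0$, since otherwise $Q_i=0$. From $\Delta_{ki}\beta_i\le\sum_l\Delta_{kl}\beta_l\le R+F_k(0)$ we get $\beta_i\le C(1+R-R^*)$.

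Let $\chi_i^n=\sum_{l<n}\eta_l\beta_i^l$. The function $z_{ki}-z_{k(i),i}$ has time derivative $\Delta_{ki}\beta_i$, and $z_{k(i),i}^n\le C$ by Equation 16. Equation 12 therefore gives

$$|z_{ki}^n-\Delta_{ki}\chi_i^n|\le C\quad\text{for all }k\text{ and }n.$$

Choose $\chi_0\ge1$ so that $z_{ki}^n\ge\Delta_{ki}\chi_i^n/2$ for all $k$ whenever $\chi_i^n\ge\chi_0$. There are two cases at round $n$.

- If $\chi_i^n\ge\chi_0$, then $g_{ki}\Delta_{ki}\le C\beta_i^2/\chi_i^n$ and $g_{k(i),i}\ge\beta_i^2/C$. Hence $Q_i\le C\beta_i^2/(\chi_i^n)^2$.
- If $\chi_i^n<\chi_0$, then all $z_{ki}$ are bounded. Since $d_k\ge2$, we have $g_{ki}\le C\beta_i$. Hence $Q_i\le C\beta_i$.

Consequently, $Y=\log(1+R-R^*)$, which is covered by Lemma A.1(ii), satisfies

$$\dot Y^n\le C\sum_i\frac{\beta_i^n}{(1+\chi_i^n)^2}.$$

Taking $\Lambda\ge\beta_i$ ensures $\chi_i^{n+1}-\chi_i^n=\eta_n\beta_i^n\le1$. Therefore

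$$\sum_n\frac{\eta_n\beta_i^n}{(1+\chi_i^n)^2}\le4\int_0^\infty\frac{d\chi}{(1+\chi)^2}<\infty.$$

Equation 11 now gives $\sup_{N\ge n}Y^N\le Y^n+o(1)$ as $n\to\infty$. Equation 16 gives $\liminf_nY^n=0$. Hence $Y^n\to0$.

**Part (b).** Now $F_k=\mathfrak L+\varepsilon G_k$, where the $G_k$ do not depend on $\varepsilon$ and have $S$-Lipschitz gradients for some $S$. Let $\mu$ be the strong convexity constant of $\mathfrak L$. Let $k(i)$ maximize $\partial_iG_k(\beta^\circ)$, and set $\Psi_i=\partial_iF_{k(i)}$.

For small $\varepsilon$, the map $\Psi$ is Lipschitz and strongly monotone with constant $\mu-\varepsilon S\sqrt K\ge3\mu/4$. A small step along $-\Psi$, projected onto the orthant, is then a contraction. Its fixed point $\beta^*\ge0$ satisfies

$$\langle\Psi(\beta^*),\beta-\beta^*\rangle\ge0\quad\text{for all }\beta\ge0.\tag{17}$$

Combining this with the optimality condition for $\beta^\circ$ gives

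$$\tfrac{3\mu}4\|\beta^*-\beta^\circ\|\le\|\Psi(\beta^\circ)-\nabla\mathfrak L(\beta^\circ)\|=O(\varepsilon).$$

By the hypothesis on ties, $\Gamma=\Psi$ on a ball around $\beta^\circ$ whose radius $2r$ does not depend on $\varepsilon$. For small $\varepsilon$, this ball contains the ball of radius $r$ around $\beta^*$. Equation 17 then gives Equation 6.

The function $\Gamma_i-\Psi_i$ is $2\varepsilon S$-Lipschitz and vanishes on the smaller ball. It is therefore at most $2\varepsilon S\|\beta-\beta^*\|^2/r$ everywhere. For small $\varepsilon$, Equations 15 and 17 yield

$$\dot H\le-\Big(\frac{3\mu}4-\frac{2\varepsilon S\|\beta^*\|_1}r\Big)\|\beta-\beta^*\|^2\le-\frac\mu2\|\beta-\beta^*\|^2.$$

Summing Equation 11 for $H$ completes the proof. □

### A.5 PROOF OF THEOREM 2.4

By Lemma A.1(iii) and Equation 10, the function $Y_k=\|W_k\|^2/(2\nu_k)$ has drift at most

$$D_k=\mathbb E_{\mathcal P_k}[\operatorname{Ent}(p)+\log p_y].$$

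This is at most the logarithm of the number of classes, so Lemma A.2 applies. Since $Y_k\ge0$, we obtain $\sum_{n<N}\eta_nD_k^n\ge-Y_k^0-2$ for every $k$ and $N$.

Take the convex combination that defines $\mathcal Q$. Writing cross-entropy as conditional entropy plus KL divergence gives Equation 7. If the labels are uniform under $\mathcal Q$, then $\operatorname{Ent}_{\mathcal Q}(y\mid x)\ge\operatorname{Ent}(p)$ for every $p$, which gives the second claim. □

### A.6 PROOFS OF THE COROLLARIES

*Proof of Corollary 3.1.* If the condition holds, every $\mathcal P_k$ equals $\mathcal P$, so $\theta^*$ is the global optimum.

Conversely, suppose $r_k\ne1$ and $0<M_k<M$. Use a one-point grid and the input $x=1$. Give label $1$ to the clients with the larger weight in $\mathcal P_k$, and label $2$ to the others. All responses are positive, so $\theta^*=\min_l\theta_l\le\theta_k<\theta_K$. The global optimum is $\theta_K$. □

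*Proof of Corollary 3.2.* Let $k$ be the smallest cut among the clients holding $\mathcal D$. Exactly the $M'$ other clients offload layer $k$. By Equation 3, Equation 8 says that $r_kM'\ge M-M'$. This holds when $M'\ge1+M/\sqrt m$, because $r_k\ge m(M'-1)/M$.

The flipped data therefore have weight at least $1/2$ in $\mathcal P_k$, and at most $1/2$ in $\mathcal P_K$. Some convex combination of the two gives them weight exactly $1/2$. That combination has uniform labels and the input marginal of $\mathcal D$, so Theorem 2.4 applies. □
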